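\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\NatN}{\mathbb{N}_0}

\begin{document}

\title{Improper densities obey the rules of conditional independence
for four $\sigma$-finite variables, but not for five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1972 Stone and Dawid showed that a familiar rule for conditional distributions can give contradictory posteriors when the prior is improper. In 2017 Taraldsen, Tufto, and Lindqvist explained this within R\'enyi's theory, and noted that $\sigma$-finiteness restores the rule. We determine how many variables this remedy can handle. A rule is here an implication between elementary conditional independence statements that holds for all probability densities with respect to product measures.

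For every improper density of four $\sigma$-finite variables there is a probability density with the same conditional independences, so every rule holds. For each $n\ge5$ we construct an improper density of $n$ $\sigma$-finite integer variables that breaks a rule, although conditioning on any of the variables gives a probability distribution with finite support. If improper posteriors are admitted, and only the joint margin in each statement has to be $\sigma$-finite, then the rules in three variables still hold. No nontrivial rule then survives whose statements all have the same number of conditioning variables.

{\it Keywords:} {\bf conditional independence; improper prior; improper posterior; marginalization paradox; R\'enyi space; semigraphoid}
\end{abstract}

\tableofcontents

\section{Introduction}

Calculations with improper priors borrow their rules from probability theory, and the examples of \citet{SD72} and \citet{DSZ73} show that this can go wrong. The rule at fault says that a posterior given $(X,Z)$ which is free of $x$ is also the posterior given $Z$. \citet{TTL17}, continuing \citet{TL10} and \citet{LT18}, point out that this rule is correct when $Z$ and $(X,Z)$ are $\sigma$-finite. Their Theorem~1 also defines conditional laws, possibly improper, without such an assumption.

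Their claim concerns one rule, but it is natural to hope for more. If every variable is $\sigma$-finite, then conditioning on any of them gives a probability distribution, and the known source of error is absent. Is the whole calculus of conditional independence then available?

Consider five variables $X_0,\dots,X_4$, with indices modulo five. For a probability density, the five statements
\begin{equation}\label{eqPrem}
X_i \ci X_{i-1} \mid (X_{i-2},X_{i+2})
\end{equation}
together imply their mirror images
\begin{equation}\label{eqConc}
X_i \ci X_{i+1} \mid (X_{i-2},X_{i+2}).
\end{equation}
Section~\ref{sFive} gives an improper law of five $\sigma$-finite integer variables that satisfies (\ref{eqPrem}) for every $i$. On the event $X_3=X_4=0$ it has the following six masses.
\[
\begin{array}{c|ccc}
(X_0,X_2) & (0,0) & (1,0) & (1,1)\\ \hline
X_1=0 & 1&1&1\\
X_1=1 & 2&1&3
\end{array}
\]
Regard $X_1$ as the parameter. Given $X_3=X_4=0$, the posterior probability of $X_1=1$ is $2/3$. A statistician who has checked (\ref{eqPrem}), and has checked that all variables are $\sigma$-finite, might use (\ref{eqConc}) to discard $X_2$. This would be wrong: the posterior probability is $3/5$ if $X_2=0$ and $3/4$ if $X_2=1$.

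Our purpose is to locate the exact point at which such failures begin. All laws, proper or not, are assumed to have densities with respect to product measures. Theorem~\ref{thFour} shows that four $\sigma$-finite variables obey every rule. Theorem~\ref{thFive} gives a counterexample for every $n\ge5$, and a version of it that obeys all rules with fewer than $n$ premises. Theorem~\ref{thFree} concerns the wider setting of \citet{TTL17}, where posteriors may be improper. There, statements on incomparable sets of variables constrain each other in no way at all.

The basic, or semigraphoid, rules of conditional independence are found in \citet{Dawid79} and \citet{Pearl88}. \citet{Studeny89,Studeny92} derived infinitely many further rules from information identities. The rules used below are of his kind, and no novelty is claimed for their validity under proper laws. The conditional independence structures of four variables with finite sample spaces were determined in a series of papers from \citet{MS95} to \citet{Matus99}, and \citet{Studeny21} lists the corresponding rules. Our proof for four variables does not rely on that classification.

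For infinite measures the closest work is that of \citet{EIS22}. They define conditional independence for measures that explode at the origin, and prove the semigraphoid rules under an explosiveness condition. \citet{BR26} characterize this notion by Poisson processes. Our concern is with the rules beyond the semigraphoid ones. It has also been known since \citet{Stone76} that proper conditional probabilities from an improper law need not admit a consistent average. Our example shows that a related defect affects purely qualitative statements about which data are relevant.

\section{Transfer of rules for four $\sigma$-finite variables}
\label{sTheory}

Let $X_1,\dots,X_n$ have a joint law $P$ with a finite density $f$ with respect to a product of $\sigma$-finite measures. The total mass is positive, and the law is {\em improper} if it is infinite. Equalities between densities hold almost everywhere. Write $f_A$ for the marginal density of $X_A=(X_i)_{i\in A}$, with values in $[0,\infty]$. The quantity $X_A$ is $\sigma$-finite exactly when $f_A<\infty$ almost everywhere, and this property passes to supersets of $A$. For $A=\emptyset$ it means that $P$ is finite.

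A {\em statement} $(a,b\mid K)$ consists of two distinct indices and a set $K$ containing neither. Its {\em order} is $|K|$ and its {\em support} is $abK=\{a,b\}\cup K$. It is {\em defined} if $X_{abK}$ is $\sigma$-finite. A defined statement is {\em true} if
\begin{equation}\label{eqFact}
f_{abK}=g(x_a,x_K)\,h(x_b,x_K)
\end{equation}
for some finite measurable $g,h\ge0$, and {\em false} otherwise. In the language of \citet[Section~3.2]{TTL17}, (\ref{eqFact}) says that the possibly improper law of $X_a$ given $(X_b,X_K)$ is free of $x_b$. If $X_K$ is $\sigma$-finite, integration shows that (\ref{eqFact}) is equivalent to
\begin{equation}\label{eqCI}
f_{abK}\,f_K=f_{aK}\,f_{bK}.
\end{equation}

A {\em rule} is an implication, from finitely many statements to one statement, that holds for every probability density on every such product space. A law {\em breaks} the rule if the premises are true and the conclusion is false. In particular, all statements in the rule must then be defined.

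\begin{lem}\label{leWeight}
Multiplying $f$ by a finite function $w(x_j)>0$ preserves the truth value of every statement whose support contains $j$. Hence no rule is broken if one $\sigma$-finite variable occurs in all its statements.
\end{lem}
\begin{proof}
For $j\in A$ the margin $f_A$ becomes $wf_A$, and $w$ can be absorbed in a factor of (\ref{eqFact}). If $X_j$ is $\sigma$-finite, then $w$ can be chosen so that $wf$ is a probability density.
\end{proof}

For $\sigma$-finite variables this gives, for instance, the semigraphoid equivalence
\begin{equation}\label{eqSemi}
(a,b\mid cd)\ \text{and}\ (a,c\mid d)
\quad\Longleftrightarrow\quad
(a,c\mid bd)\ \text{and}\ (a,b\mid d).
\end{equation}
The difficulty lies in rules without a common variable. The proof below uses products with some finite laws, called coins, the parity law and the six-point law. These are described in Appendix~\ref{sLaws}.

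\begin{theo}\label{thFour}
Let $f$ be a density of four $\sigma$-finite variables. There is a probability density of four variables with exactly the same true statements. Consequently, $f$ breaks no rule.
\end{theo}
\begin{proof}
We may assume that $P$ is infinite. All statements of order zero are then false. Indeed, if $f_{ab}=g(x_a)h(x_b)$, then $\sigma$-finiteness of $X_a$ and $X_b$ makes $h$ and $g$ integrable, so that $P$ is finite. It suffices to find a probability density that agrees with $f$ on the statements of orders one and two. Its product with the coin on $1234$ then agrees with $f$ on all statements.

Let $H_a\subset L^2(P)$ consist of the functions of $X_a$, and let $E_a$ be the orthogonal projection onto $H_a$. Since $X_a$ is $\sigma$-finite, $H_a$ contains strictly positive functions. Moreover, $E_a$ is integration with respect to a proper conditional law, so it preserves strict positivity. If $(a,b\mid c)$ is true, then $E(g\mid X_b,X_c)=E_cg$ for $g\in H_a$. This and symmetry give
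\begin{equation}\label{eqProj}
E_bE_a=E_bE_cE_a,\qquad E_aE_b=E_aE_cE_b .
\end{equation}

Call a strictly positive $v\in H_a\cap H_b$, with $a\ne b$, a {\em link}. If a link exists, we are done. The density $v^2f$ is integrable, and each statement of order one or two involves $a$ or $b$, so Lemma~\ref{leWeight} applies.

\medskip\noindent{\em Step 1: reduction to one statement on each triple.}
Each triple of indices is the support of three statements of order one. Suppose that all three are false on some triple, and let $d$ be the remaining index. Choose functions $0<w_k(x_d)\uparrow1$ with $w_kf$ integrable. Statements involving $d$ have the same truth value for $w_kf$ as for $f$. The margins of $w_kf$ increase to those of $f$, so an identity (\ref{eqCI}) that holds for infinitely many $k$ holds for $f$. The three statements on the triple are therefore false for large $k$, and we are done.

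Suppose instead that two statements on a triple are true. They have the form $(a,b\mid c)$ and $(a,c\mid b)$. For a strictly positive $g\in H_a$, the function $E_cg=E(g\mid X_b,X_c)=E_bg$ is a link.

We may thus assume that each triple carries exactly one true statement. Let $c(d)$ be the conditioning index of the true statement on the triple that omits $d$. The map $c$ has no fixed point, so it has a cycle of length four, three or two.

\medskip\noindent{\em Step 2: cycles that give a link.}
If $c$ is the cycle $1\to2\to3\to4\to1$, the true statements are $(3,4\mid2)$, $(1,4\mid3)$, $(1,2\mid4)$ and $(2,3\mid1)$. Put $T=E_1E_2$. Four applications of (\ref{eqProj}) give
\[
T=E_1E_4E_2=E_1E_3E_4E_2=E_1E_3E_2E_4E_2=(E_1E_3)\,T\,(E_4E_2).
\]
Hence $T=(E_1E_3)^kT(E_4E_2)^k$ for every $k$. By the theorem of \citet{vN50}, the powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. It follows that $T$ maps into $H_1\cap H_3$, and $Tg$ is a link for any strictly positive $g$.

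For the next two cases fix a strictly positive $g\in H_4$ and put $g_j=E_jg$. Recall that an orthogonal projection fixes every vector whose norm it preserves.

If $c$ contains the cycle $1\to2\to3\to1$, then $(3,4\mid2)$, $(1,4\mid3)$ and $(2,4\mid1)$ are true. Thus $g_3=E_3g_2$, $g_1=E_1g_3$ and $g_2=E_2g_1$. The three norms are equal, and $g_2=g_3$ is a link.

Otherwise we may take $c(1)=2$ and $c(2)=1$, so that
\begin{equation}\label{eqTwo}
(3,4\mid1)\ \text{and}\ (3,4\mid2)\ \text{are true.}
\end{equation}
Up to the exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$, the pair $(c(3),c(4))$ is $(1,3)$, $(4,3)$, $(1,1)$ or $(1,2)$. In the first case $(2,4\mid1)$ and $(1,2\mid3)$ are true. Then $g_3=E_3g_1=E_3g_2$ and $g_2=E_2g_1=E_2E_3g_1=E_2g_3$. Again $g_2=g_3$ is a link.

\medskip\noindent{\em Step 3: the three remaining cases.}
The table gives the true statements of order one besides (\ref{eqTwo}).
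\[
\begin{array}{c|l|l}
\text{case}&\text{true statements}&\text{coins}\\ \hline
\text{I}&(1,2\mid4),\ (1,2\mid3)&13,\ 14,\ 23,\ 24\\
\text{II}&(2,4\mid1),\ (2,3\mid1)&13,\ 14,\ 123,\ 124\\
\text{III}&(2,4\mid1),\ (1,3\mid2)&14,\ 23,\ 123,\ 124
\end{array}
\]
Write $[ab]$ for the statement of order two about $a$ and $b$. By (\ref{eqSemi}), $[ab]$ is false if $(a,c\mid d)$ is true and $(a,b\mid d)$ is false. If both are true, then $[ab]$ and $[ac]$ are equivalent. This gives:
\begin{itemize}
\item[I.] $[13]$, $[14]$, $[23]$ and $[24]$ are false.
\item[II.] $[13]$ and $[14]$ are false, and $[23]$, $[24]$, $[34]$ are equivalent.
\item[III.] $[14]$ and $[23]$ are false, and $[13]$, $[24]$, $[34]$ are equivalent.
\end{itemize}
In each case all truth values are therefore determined by those of $[12]$ and $[34]$.

If both are true, the product of the coins in the table has the required statements of orders one and two. If both are false, multiply this product by the parity law. If only $[12]$ is false, multiply it instead by the six-point law in case I, and by the coin on $12$ in cases II and III.

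Finally, suppose that only $[34]$ is false. Case I reduces to the preceding situation by exchanging the pairs $12$ and $34$. Cases II and III cannot occur. There (\ref{eqTwo}), $(2,4\mid1)$ and $[12]$ imply $[24]$ by Lemma~\ref{leRule} in Appendix~\ref{sRule}, and $[24]$ is equivalent to $[34]$.
\end{proof}

\section{Examples}

\subsection{Cyclic rules}
\label{sCyclic}

For a probability density and a statement $s=(a,b\mid K)$, put
\[
r_s=\frac{f_{aK}\,f_{bK}}{f_{abK}\,f_K}.
\]
This is positive and finite almost surely. Since $f_{aK}f_{bK}/f_K$ is a probability density, $Er_s\le1$, and $s$ is true exactly when $r_s=1$ almost surely.

Suppose that two lists of statements satisfy
\begin{equation}\label{eqProd}
\prod_i r_{s_i}=\prod_i r_{t_i}
\end{equation}
identically, and that all $s_i$ are true. The geometric mean of the $r_{t_i}$ is then one. Their arithmetic mean is at least one and has expectation at most one. The two means thus agree almost surely, so every $r_{t_i}$ equals one and all $t_i$ are true.

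Index $n\ge4$ variables modulo $n$, let $K_i$ be the complement of $\{i-1,i,i+1\}$, and put
\begin{equation}\label{eqCyc}
s_i=(i,i-1\mid K_i),\qquad t_i=(i,i+1\mid K_i).
\end{equation}
With superscripts marking the variables that have been integrated out,
\[
\frac{r_{s_i}}{r_{t_i}}=\frac{f^{\,i,i+1}}{f^{\,i-1,i}}\cdot\frac{f^{\,i-1}}{f^{\,i+1}} .
\]
The product over $i$ is one. Hence $s_0,\dots,s_{n-1}$ imply each $t_i$. We call this the {\em cyclic rule} of length $n$. For $n=5$ it is the implication from (\ref{eqPrem}) to (\ref{eqConc}).

\subsection{A paradox with five $\sigma$-finite variables}
\label{sFive}

\begin{theo}\label{thFive}
Let $n\ge5$, and let $s_i$ and $t_i$ be given by (\ref{eqCyc}).
\begin{enumerate}
\item[(i)] There is an improper law on $\NatN^n$ for which every $s_i$ is true and every $t_i$ is false. Each value of each variable is taken at only finitely many points of positive mass, so every variable is $\sigma$-finite.
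\item[(ii)] There is an improper density of $n$ $\sigma$-finite variables whose true statements are exactly $s_0,\dots,s_{n-1}$. It breaks the cyclic rule, but no rule with fewer than $n$ premises, and no rule in fewer than $n$ of its variables.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Let $\Omega$ consist of the finite sets $I\subset\NatN=\{0,1,2,\dots\}$ such that
\begin{equation}\label{eqIdeal}
m\in I\quad\Longrightarrow\quad\{0,\dots,m-2\}\subset I .
\end{equation}
These are the sets
\[
A_m=\{0,\dots,m-1\}\ \ (m\ge0),\qquad B_m=\{0,\dots,m-2\}\cup\{m\}\ \ (m\ge1).
\]
Let $X_i(I)$ be the number of elements of $I$ congruent to $i$ modulo $n$. By (\ref{eqIdeal}) these elements form an initial segment of their residue class, so $X_i$ determines them. In particular $(X_0,\dots,X_{n-1})$ embeds $\Omega$ in $\NatN^n$. The value of $X_i$ also identifies a number $m\notin I$, and then $I\subset\{0,\dots,m+1\}$. Each value is therefore taken at finitely many points.

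Fix $i$, and call a number {\em visible} if its residue lies in $K_i$. Observing $X_{K_i}$ amounts to observing which visible numbers belong to $I$. Both $s_i$ and $t_i$ hold trivially on a level set of $X_{K_i}$ where $X_i$ is constant, so consider a level set where it is not. Some $m\equiv i$ then belongs to one of its members and not to another. By (\ref{eqIdeal}), the visible numbers up to $m-2$ are present throughout this level set, and those from $m+2$ onwards are absent.

Since $n\ge5$, the numbers $m\pm2$ and $m\pm3$ are visible whenever they are nonnegative. Using (\ref{eqIdeal}) again, all numbers up to $m-2$ are present and all numbers from $m+2$ onwards are absent. If $m=0$, then $X_{i-1}$ is constant on the level set, and $s_i$ holds there. If $m\ge1$, the level set consists of six points:
\begin{equation}\label{eqTable}
\begin{array}{c|ccc}
I\cap\{m-1,m+1\}&\emptyset&\{m-1\}&\{m-1,m+1\}\\ \hline
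m\notin I&A_{m-1}&A_m&B_{m+1}\\
m\in I&B_m&A_{m+1}&A_{m+2}
\end{array}
\end{equation}
Every $m\ge1$ with $m\equiv i$ gives such a level set. The variable $X_i$ indicates the row. The variable $X_{i-1}$ separates the first column from the other two, and $X_{i+1}$ separates the last column from the other two.

Give $A_m$ mass $\alpha_m$ and $B_m$ mass $\beta_m$. We have shown that $s_i$ is true exactly when
\begin{equation}\label{eqRec}
\beta_m(\alpha_m+\beta_{m+1})=\alpha_{m-1}(\alpha_{m+1}+\alpha_{m+2})
\end{equation}
for all $m\ge1$ with $m\equiv i$. For positive masses write $\beta_m=\kappa_m\alpha_{m-1}\alpha_{m+1}/\alpha_m$, so that $\kappa_m$ is the odds ratio of the first two columns. Equation (\ref{eqRec}) becomes
\[
(\kappa_m-1)\,\alpha_{m+1}=(1-\kappa_m\kappa_{m+1})\,\alpha_{m+2}.
\]
A solution is given by $\alpha_0=\alpha_1=\alpha_2=1$ and, for $m\ge1$,
\begin{equation}\label{eqSol}
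\begin{array}{lll}
\kappa_m=m+1,&\alpha_{m+2}=m(m+2)\,\alpha_{m+1}&\text{if $m$ is odd},\\[2pt]
\kappa_m=1/(m+1),&\alpha_{m+2}=m\,\alpha_{m+1}&\text{if $m$ is even}.
\end{array}
\end{equation}
The resulting law $P$ satisfies every $s_i$. It is improper since $\alpha_m\ge1$ for all $m$. The table in the introduction is (\ref{eqTable}) for $m=1$.

In each table (\ref{eqTable}), the first column of masses is proportional to the sum of all three columns. If $t_i$ were true, the same would hold for the last column when $m\equiv i$, and hence for the middle column. This would give $\kappa_m=1$, contrary to (\ref{eqSol}). Thus $t_i$ fails in every such table.

\medskip
(ii) We first find a probability density $G$ whose true statements are exactly the $s_i$ and the $t_i$. Let $H$ be the complement of the cycle graph on the indices, and let $W$ be its adjacency matrix. Consider the Gaussian law with precision matrix $\mathrm{Id}-W/n$. For a statement $(a,b\mid K)$, let $D$ be the complement of its support and put $U=D\cup\{a,b\}$. The covariance of $X_U$ given $X_K$ is $\sum_{k\ge0}(W_{UU}/n)^k$. The statement is therefore true exactly when no path of $H$ inside $U$ joins $a$ to $b$.

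This requires $\{a,b\}=\{i-1,i\}$ for some $i$. It also requires $D\subset\{i-2,i+1\}$, since any other element of $D$ would be adjacent to both $a$ and $b$. For $D=\{i-2,i+1\}$ there is the path $i-1,\,i+1,\,i-2,\,i$. For $D=\{i+1\}$, $D=\{i-2\}$ and $D=\emptyset$ there is no path. These choices give $s_i$, $t_{i-1}$ and a statement of order $n-2$. The product with the parity law removes the last kind, and is the required $G$.

By (i), the true statements of $P\otimes G$ are exactly the $s_i$. Consider a rule with fewer than $n$ premises, all true for $P\otimes G$. Some $s_j$ is not among them. Choose $M>n$ with $M\equiv j$, and let $P_M$ be $P$ conditioned on the finite event $I\subset\{0,\dots,M\}$. The tables (\ref{eqTable}) with $m<M$ are unchanged up to normalization, and those with $m>M$ have a zero second row. Hence $P_M$ satisfies $s_i$ for $i\ne j$, and it violates every $t_i$.

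The probability density $P_M\otimes G$ thus satisfies the premises, and so also the conclusion. All its true statements are among the $s_i$. The conclusion is therefore true for $P\otimes G$.

Finally, the supports of the $s_i$ are distinct sets of size $n-1$. A rule in fewer than $n$ variables whose premises are true for $P\otimes G$ has at most one premise, and is covered by the case just treated.
\end{proof}

Adding independent uniform variables on $(0,1)$ to the coordinates in (i) gives an example with a Lebesgue density on $\mathbb{R}^n$.

\subsection{Explaining the paradox}

Most of the argument in Section~\ref{sCyclic} remains valid for $P$. The identity (\ref{eqProd}) holds, and so does each inequality $E(r_{t_i}\mid X_{K_i})\le1$. The missing step is the addition of these inequalities. They refer to different conditions, and an improper law supplies no overall average in which to add them.

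The laws $P_M$ show the same thing from the viewpoint of \citet{Renyi70}. They are the conditional probabilities of $P$ along an increasing sequence of events that exhausts $\Omega$. For $M\ge2$ they violate $t_1$, so they must violate a premise. They do so only in the table $m=M$, at the boundary of the conditioning event. As $M$ grows, this violation leaves every finite set, while the failure of the conclusion stays in place.

\subsection{Proper posteriors}
\label{sProper}

One might require $\sigma$-finiteness only of the conditions $X_K$ that occur in a rule. All conditional laws in the rule are then still proper, but four variables suffice for a failure.

Take variables $\Theta,X_0,X_1,X_2$, with indices modulo three. The three statements $\Theta\ci X_{i+1}\mid X_i$ imply the three statements $\Theta\ci X_{i-1}\mid X_i$. This rule is due to \citet{Studeny92}. It follows from (\ref{eqProd}), since the ratios
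$f_{i,i+1}f_{\Theta,i-1,i}/(f_{i-1,i}f_{\Theta,i,i+1})$ have product one.

Let $\Theta$ be binary, and let $X_i$ count the elements of $A_m$ congruent to $i$ modulo three. Let $w_m$ be the pair of masses at $(A_m,\Theta=0)$ and $(A_m,\Theta=1)$. A level set of $X_i$ consists of the points over $A_m,A_{m+1},A_{m+2}$ with $m\equiv i+1$, apart from shorter initial level sets on which $X_{i+1}$ is constant. Each $X_i$ is therefore $\sigma$-finite. The premises say that $w_m\propto w_{m+1}+w_{m+2}$ for all $m\ge0$, and the conclusions require $w_{m+2}\propto w_m+w_{m+1}$.

Put $w_m=\tau_m(m+1,1)$ for even $m$ and $w_m=\tau_m(1,m+1)$ for odd $m$, where
\[
\tau_0=\tau_1=1,\qquad 2\tau_{m+2}=(m^2+3m+1)\,\tau_{m+1}\quad(m\ge0).
\]
The recursion is equivalent to
\[
\tau_{m+1}+(m+3)\tau_{m+2}=(m+1)\bigl[(m+2)\tau_{m+1}+\tau_{m+2}\bigr],
\]
so the premises hold. However, $w_2=(3/2,1/2)$ is not proportional to $w_0+w_1=(2,3)$, and the rule is broken. Theorem~\ref{thFour} does not apply, because $\Theta$ is not $\sigma$-finite.

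\subsection{Improper posteriors}

Suppose now that statements need only be defined, so that the conditional laws in them may be improper. Two finite margins are normally tied together by their common submargin. When that submargin is infinite, the tie can disappear completely. The first part of the next theorem is an elementary case of the marginal problem, studied for two factors by \citet{Kellerer61}.

\begin{theo}\label{thFree}
Let $\mathcal A$ be a family of at least two subsets of $\{1,\dots,n\}$, none contained in another.
\begin{enumerate}
\item[(i)] For any functions $q_A:\NatN^A\to[1,\infty)$, $A\in\mathcal A$, there is a strictly positive density $f$ on $\NatN^n$ with $f_A=q_A$ for all $A\in\mathcal A$.
\item[(ii)] Every assignment of truth values to the statements with support in $\mathcal A$ is realized by a strictly positive density on $\NatN^n$.
\end{enumerate}
In particular, a rule whose statements all have the same order is broken by some law, unless its conclusion is one of its premises.
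\end{theo}
\begin{proof}
(i) Start from a strictly positive density of total mass $1/2$. The {\em deficit} of a pair $(A,y)$, with $A\in\mathcal A$ and $y\in\NatN^A$, is $q_A(y)$ minus the current marginal mass at $y$. Initially all deficits are at least $1/2$. Enumerate the pairs and treat them in turn, keeping all deficits nonnegative.

Suppose that the next pair $(A,y)$ has deficit $d$. Choose an integer $N>2d$. Choose also $N$ distinct integers $k$ that exceed all coordinates of $y$, of the earlier pairs, and of the finitely many points where mass has been added. For each $k$, add mass $d/N$ at the point with $x_A=y$ and all other coordinates equal to $k$. The deficit of $(A,y)$ becomes zero.

Any other $B\in\mathcal A$ has an index outside $A$. The $B$-projections of the $N$ points are therefore distinct, and have received no added mass before. Their deficits were at least $1/2$, and remain nonnegative. Deficits never increase, so a zero deficit stays zero. The increasing limit $f$ has the required margins.

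(ii) Let $q_A$ be the product of the factors $1+\mathbf 1(x_a=x_b=0)$ over the pairs $\{a,b\}\subset A$ whose statement with support $A$ is to be false. If a pair does not occur, $q_A$ has the form (\ref{eqFact}) for that pair. If it occurs, the odds ratio on $x_a,x_b\in\{0,1\}$ is $2$, so $q_A$ does not. Apply (i).

For the last assertion, let $\mathcal A$ consist of the supports of the statements in the rule. Make the premises true and the conclusion false. If there is only one support $A$, the density $q_A$ itself does this.
\end{proof}

The cyclic rule of length four shows that improper posteriors have a real cost. Its statements condition on each of the four variables in turn. If these conditions are $\sigma$-finite, the rule holds by Theorem~\ref{thFour}. If improper conditional laws are admitted, it is broken by Theorem~\ref{thFree}.

\section{Final remarks}

Theorems~\ref{thFour} and~\ref{thFive}, Section~\ref{sProper}, and Lemma~\ref{leThree} in the appendix combine as follows.

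\begin{cor}
Among laws with a density with respect to a product measure, the least number of variables in a rule that can be broken is
\begin{enumerate}
\item[(i)] four, if the statements in the rule need only be defined;
\item[(ii)] four, if the condition of each statement in the rule must be $\sigma$-finite;
\item[(iii)] five, if every variable must be $\sigma$-finite.
\end{enumerate}
\end{cor}

None of this makes R\'enyi's theory inconsistent, and the explanation of the Stone--Dawid example by \citet{TTL17} stands. The results limit what may be imported into that theory without a new proof. With $\sigma$-finite variables, a rule may be imported if it has at most four variables, or if one variable occurs in all its statements. Other rules have to be examined, and Theorem~\ref{thFive}(ii) shows that obedience to all rules with a bounded number of premises does not guarantee obedience to the rest.

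Two restrictions should be kept in mind. We have not considered laws without a density with respect to a product measure, either as improper laws or in the definition of a rule. Also, the densities in Theorem~\ref{thFive} have zeros. We do not know whether a strictly positive density of $\sigma$-finite variables can break a rule.

\appendix

\section{Appendix on conditional independence}

\subsection{Products and finite laws}
\label{sLaws}

Let $f$ be a density of $(X_i)$ and $f'$ a probability density of $(X_i')$, with the same index set. Their {\em product} $f\otimes f'$ is the density $f(x)f'(x')$ of the paired variables $(X_i,X_i')$. Its margins are $f_Af_A'$, so $\sigma$-finiteness is preserved. A statement is true for the product exactly when it is true for both factors. In one direction the factorizations (\ref{eqFact}) are multiplied. In the other, Fubini's theorem allows the argument of one factor to be fixed at a point where that factor is positive. For probability laws this construction is standard \citep[Lemma~2.5]{BBS24}.

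The {\em coin} on a set $A$ makes the variables in $A$ equal to one fair bit, and the others constant. It violates $(a,b\mid K)$ exactly when $a,b\in A$ and $K\cap A=\emptyset$.

The {\em parity law} is uniform on the binary vectors of length $n$ with even sum. Any $n-1$ coordinates are independent and determine the last one. It therefore violates exactly the statements of order $n-2$.

The {\em six-point law} has masses proportional to the following weights.
\[
\begin{array}{c|cccccc}
x_1x_2x_3x_4&0000&0001&0101&1001&1101&1111\\ \hline
\text{weight}&3&1&2&2&1&3
\end{array}
\]
Given $X_1$, or given $X_2$, one of $X_3$ and $X_4$ is constant. Hence $(3,4\mid1)$, $(3,4\mid2)$ and $(3,4\mid12)$ are true. The events $X_3=1$ and $X_4=0$ are single points. The weights of $(X_1,X_2)$ on $X_3=0$, on $X_4=1$, and on their intersection are
\[
\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad
\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad
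\begin{pmatrix}1&2\\2&1\end{pmatrix}.
\]
Thus $(1,2\mid3)$ and $(1,2\mid4)$ are true, and $(1,2\mid34)$ is false.

\subsection{A rule for four variables}
\label{sRule}

For probability laws on finite sample spaces the next implication is known \citep{Studeny21}. We need it without any assumption of finite entropy. The proof combines a conditionally independent copy, as in \citet{ZY98}, with a bounded form of the uniqueness argument for log-linear models with given margins \citep{Birch63}. Theorem~\ref{thFour} uses the lemma with $(X,Y,Z,U)=(X_4,X_3,X_2,X_1)$.

\begin{lem}\label{leRule}
For a density of $\sigma$-finite variables $X,Y,Z,U$, the statements
\[
X\ci Y\mid U,\qquad X\ci Y\mid Z,\qquad X\ci Z\mid U,\qquad Z\ci U\mid(X,Y)
\]
imply $X\ci Z\mid(Y,U)$.
\end{lem}
\begin{proof}
The variable $X$ occurs in every statement, so by Lemma~\ref{leWeight} we may assume that $f$ is a probability density. Marginal and conditional densities are identified by their arguments, and $0/0=0$. Put
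\[
M=f(x\mid u)f(x'\mid u)f(y,u)f(z\mid y),\qquad
L=\frac{f(x\mid z)}{f(x\mid y)},\qquad
L'=\frac{f(x'\mid z)}{f(x'\mid y)}.
\]
The first premise gives $f(x\mid u)f(y,u)=f(x,y,u)$. In particular, both denominators are positive almost everywhere on $M>0$. The second premise gives $f(z\mid x,y)=Lf(z\mid y)$. The fourth then gives
\[
ML=f(x,y,z,u)f(x'\mid u),\qquad ML'=f(x',y,z,u)f(x\mid u).
\]
These two probability densities have the same $(x,x',y,u)$-margin by the first premise. They have the same $(x,x',z,u)$-margin by the third. The bounded functions
\[
\phi=\frac{f(x\mid z)}{f(x\mid z)+f(x'\mid z)},\qquad
\psi=\frac{f(x\mid y)}{f(x\mid y)+f(x'\mid y)}
\]
therefore satisfy $\int(\phi-\psi)(L-L')M=0$. Where $L\ne L'$, both $\phi-\psi$ and $L-L'$ have the sign of the nonzero number $f(x\mid z)f(x'\mid y)-f(x'\mid z)f(x\mid y)$. It follows that $ML=ML'$. Integration over $x'$ gives $f(x,y,z,u)=f(x\mid u)f(y,z,u)$, which implies the conclusion.
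\end{proof}

\subsection{Three variables}

\begin{lem}\label{leThree}
No density breaks a rule in at most three variables, whether or not the individual variables are $\sigma$-finite.
\end{lem}
\begin{proof}
With two variables there is only one statement, so consider three. Assume that the premises are true and that the conclusion is defined.

Suppose first that the premises include a pair $(a,b\mid c)$ and $(a,c\mid\emptyset)$. Write $f=k(x_a,x_c)\,l(x_b,x_c)$ and $f_{ac}=g(x_a)\,p(x_c)$. Let $\bar l(x_c)$ be the integral of $l$ over $x_b$, so that $k\bar l=gp$. Where $\bar l$ is zero or infinite, $f$ vanishes almost everywhere. Elsewhere $f=gpl/\bar l$. Thus $f=g(x_a)h(x_b,x_c)$, and every defined statement about the pair $ab$ or the pair $ac$ is true.

If the conclusion is about the pair $bc$, then so is some premise, as the coin on $bc$ shows. If that premise is $(b,c\mid a)$, fixing a suitable $x_a$ with $g(x_a)>0$ shows that $h$ is a product. If it is $(b,c\mid\emptyset)$, the same follows from $f_{bc}=h\int g$. Then $f$ is a product of three factors, and every defined statement is true.

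Suppose next that the premises include no such pair. Then they all have order zero, or they all have order one, or they are the two statements about one pair. Take the product of the coins on those pairs about which there is no premise. Multiply it by the parity law in the first case, and by the coin on $123$ in the second. The result is a probability law whose true statements are exactly the premises. The conclusion must therefore be one of the premises.
\end{proof}

\end{document}
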